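# Simplifying and Correcting the Convergence Bound for Model-Heterogeneous Federated Learning via a Coverage Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-heterogeneous federated learning (MHFL), clients train masked parts of one model, and each coordinate is averaged over the clients that hold it. Ma et al. (2026) state a stationarity bound for this scheme with errors weighted by density and coverage. That statement is false as printed: two-client examples violate it under both IID and non-IID data. We give a one-page proof of a corrected bound, based on one contraction inequality for a **coverage norm**. The result uses the same assumptions, allows larger step sizes, and keeps the density and coverage weights. It adds one remainder, whose leading constant is optimal. The bound asserted in the appendix of Ma et al. follows whenever this remainder vanishes, and eventually after complete model restoration.

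## 1. Introduction

Clients with slow connections can join federated training by working on sub-models. Ma et al. (2026) propose enlarging these sub-models over time. Their main result, Theorem 5.6, bounds the average squared gradient by an optimization term and three errors, due to drift, noise and data heterogeneity. Their argument groups clients by mask, develops four auxiliary lemmas, and treats IID and non-IID data separately.

A simpler proof faces an obstacle: **the theorem cannot be proved as printed.** Its three errors vanish with the step size. Masking, however, changes the direction of the update, and smaller steps do not undo that change. We therefore ask: *what must be added to the bound, and how short can its proof then be?*

We measure all client vectors in one weighted norm in which aggregation is a contraction. The coverage factors are then built into the norm, and what remains is a single descent calculation.

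**Contributions.**

- We prove the corrected bound directly (Theorem 3), with no client grouping and no case distinction on the data. It holds for $\gamma\le 1/(2LT)$, compared with $1/(6LT)$ or $1/(12LT)$ in Ma et al.
- We give conditions under which their inequalities hold with no remainder (Corollary 4).
- We show that both sources of the remainder are necessary and that its leading constant is sharp. We also refute an extra factor $L$ that appears in their main text but not in their appendix (Section 6).

## 2. Related Works

**Coverage-based analyses.** The closest predecessor of Ma et al. is Zhou et al. (2023). They analyze the same iteration through three lemmas and one global minimum coverage index. They retain a pruning error, and for non-IID data they impose an extra assumption on the aggregate gradient of the covering clients. Wu et al. (2024) treat partial participation, also with a pruning error. Deng et al. (2025) study random and rolling masks under a different aggregation rule. The mask-dependent coverage weights used here are due to Ma et al., and our Lemma 1 is their weighted Jensen step applied to individual clients.

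**Local and biased SGD.** Controlling local drift by a gradient bound is standard (Stich, 2019; Yu et al., 2019). So is splitting an update into gradient, bias and noise (Ajalloeian and Stich, 2020). Mohtashami et al. (2022) distinguish masking a gradient from changing the point at which it is evaluated. Our counterexamples are small instances of three known phenomena: objective inconsistency (Wang et al., 2020), the irreducible bias of subnetwork training (Shulgin and Richtárik, 2023), and iterate bias in the many-client limit (Glasgow et al., 2022).

**Summary.** Our ingredients are classical, and we invoke none of the theorems above. What we add is a shorter arrangement that keeps the weights of Ma et al., together with a sharp correction to their statement.

## 3. Preliminary: Masked Local SGD

**Masks and coverage.** There are $C$ clients with objectives $F_i:\mathbb R^N\to\mathbb R$, and $F=\frac1C\sum_iF_i$. In round $k$, client $i$ receives a nonzero mask $m_{i,k}\in\{0,1\}^N$ of density $\rho_{i,k}$. Masks may be random and may depend on the past. The set $C_k^{(n)}=\{i:m_{i,k}^{(n)}=1\}$ is assumed nonempty for each coordinate $n$. Put
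$$c_{i,k}=\min\{|C_k^{(n)}|:m_{i,k}^{(n)}=1\}.$$

**Local updates.** Given the global model $W_k$, client $i$ sets $w_{i,k,0}=W_k\odot m_{i,k}$ and computes
$$w_{i,k,t+1}=w_{i,k,t}-\gamma\,m_{i,k}\odot g_{i,k,t},\qquad g_{i,k,t}=\nabla F_i(w_{i,k,t})+z_{i,k,t},$$
for $0\le t<T$, where $z_{i,k,t}$ is sampling noise. Our proof uses only that $w_{i,k,0}$ agrees with $W_k$ on the mask. It therefore also covers the *frozen* variant $w_{i,k,0}=W_k$.

**Aggregation.** For a family $x=(x_i)_{i\le C}$ of vectors, define
$$(M_kx)^{(n)}=\frac1{|C_k^{(n)}|}\sum_{i\in C_k^{(n)}}x_i^{(n)}.$$
The server sets $W_{k+1}=M_k(w_{i,k,T})_i$. The initial model $W_1$ is deterministic or square-integrable. We write $\eta=T\gamma$ and $J=L\eta$, with $L$ the smoothness constant below. A bar denotes an average over $k=1,\dots,K$.

## 4. The Coverage Norm

For random vectors, let $\langle X,Y\rangle_{\mathbb E}=\mathbb E\langle X,Y\rangle$, with norm $\|X\|_{\mathbb E}$. For a random family $x$, define the coverage norm (strictly, a seminorm) by
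$$[x]_k^2=\mathbb E\sum_{i=1}^C\frac{\|m_{i,k}\odot x_i\|^2}{c_{i,k}}.$$

**Lemma 1.** $\|M_kx\|_{\mathbb E}\le[x]_k$.

*Proof.* The square of an average is at most the average of the squares. Also, $|C_k^{(n)}|\ge c_{i,k}$ for $i\in C_k^{(n)}$. Hence
$$\big((M_kx)^{(n)}\big)^2\le\sum_{i\in C_k^{(n)}}\frac{(x_i^{(n)})^2}{c_{i,k}}.$$
Sum over $n$ and take expectations. ∎

## 5. Convergence Analysis

We use the following parts of Assumptions 5.1–5.4 of Ma et al., with density factors $f_1,f_2,f_3$ taking values in $[0,1]$. Their proof also uses nonnegativity of $F$ and centered, independent noise, so we state these conditions explicitly.

**Assumption 1** (*Smoothness*). Each $\nabla F_i$ is $L$-Lipschitz, and $F\ge0$.

**Assumption 2** (*Gradients*). $\mathbb E\|m_{i,k}\odot g_{i,k,t}\|^2\le f_1^2(\rho_{i,k})G^2$.

**Assumption 3** (*Noise*). Given the current masks and the history before step $(k,t)$, the $z_{i,k,t}$ are centered and independent across clients. Moreover, $\mathbb E\|m_{i,k}\odot z_{i,k,t}\|^2\le f_2^2(\rho_{i,k})\sigma^2$.

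**Assumption 4** (*Heterogeneity*). With $b_i=\nabla F_i-\nabla F$, we have $\mathbb E\|m_{i,k}\odot b_i(W_k)\|^2\le f_3^2(\rho_{i,k})\zeta^2$. For IID data, $F_i=F$ and $\zeta=0$.

Define
$$A_k=\sum_i\frac{f_1^2(\rho_{i,k})G^2}{c_{i,k}},\qquad V_k=\sum_i\frac{f_2^2(\rho_{i,k})\sigma^2}{c_{i,k}^2},\qquad B_k=\sum_i\frac{f_3^2(\rho_{i,k})\zeta^2}{c_{i,k}}.$$
These are exactly the three group sums of Ma et al., because clients with equal masks contribute equal terms. If $(\rho_{i,k},c_{i,k})$ is random, read the moment assumptions conditionally on this pair and take expectations in the three definitions.

With $H=J^2(1+3J)$, the published claim is
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(W_k)\|^2\le\frac{4\,\mathbb EF(W_1)}{\eta K}+\frac32\lambda H\bar A+6L\gamma\bar V+\kappa J\bar B.\tag{S}$$
It is asserted for $J<1/6$ with IID data and for $J<1/12$ otherwise. The main text has $(\lambda,\kappa)=(L,1)$, and the appendix has $(\lambda,\kappa)=(1,12)$.

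Two quantities are missing from (S), the **coverage bias** and the **pruning error**:
$$\beta_k=\big\|\mathbb E[\,M_k(b_i(W_k))_i\mid W_k\,]\big\|_{\mathbb E},\qquad \delta_k=\big\|M_k\big(\nabla F_i(w_{i,k,0})-\nabla F_i(W_k)\big)_i\big\|_{\mathbb E}.$$
Neither involves the local steps of round $k$. Set
$$\varepsilon_k=\beta_k+\delta_k,\qquad R_k=\frac{\varepsilon_k^2}{1-J}+4J\varepsilon_k\sqrt{A_k}.$$

**Proof sketch.** We split the server's step into gradient, heterogeneity, displacement and noise, and apply smoothness once. Orthogonality controls the noise, and Lemma 1 controls the other errors. Completing a square gives a one-round bound, which we sum. Appendix A contains the full argument.

**Theorem 2** (*One round*). Under Assumptions 1–4, if $0<J\le1/2$, then
$$\frac2\eta\,\mathbb E[F(W_{k+1})-F(W_k)]\le-\mathbb E\|\nabla F(W_k)\|^2+\frac32J^2A_k+L\gamma V_k+JB_k+R_k.$$

**Interpretation.** Heterogeneity that averages out over the choice of masks costs only $JB_k$. Its systematic part $\beta_k$, like the pruning error $\delta_k$, carries no small step-size factor.

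**Theorem 3** (*Main bound*). Under the same conditions, for every $K\ge1$,
$$\boxed{\;\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(W_k)\|^2\le\frac{2\,\mathbb EF(W_1)}{\eta K}+\frac32J^2\bar A+L\gamma\bar V+J\bar B+\bar R.\;}$$

**Interpretation.** Each of the first four terms is at most its counterpart in (S) with $\lambda=\kappa=1$. Bounding the remainder needs no new assumption, since Lemma 1 gives
$$\beta_k^2\le B_k,\qquad \delta_k^2\le L^2\,\mathbb E\sum_i\frac{\|W_k-w_{i,k,0}\|^2}{c_{i,k}}.$$

**Corollary 4** (*Recovering the published bound*). Assume the conditions of Theorem 3.

1. If every $\varepsilon_k=0$, then (S) holds with $\lambda=\kappa=1$. This implies the appendix version, and also the main-text version when $L\ge1$. The one-round Theorem 5.5 of Ma et al. holds as well.
2. We have $\delta_k=0$ for full masks and for the frozen variant. We have $\beta_k=0$ for full masks, for IID data, and whenever a list of masks is assigned to clients by a fresh uniformly random permutation.
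3. Suppose all masks are full after a fixed round $K_0$, and $f_1(1)G>0$. Then (S) holds with $\lambda=\kappa=1$ for all sufficiently large $K$, whatever the earlier masks were.

The proof is in Appendix B.

## 6. Counterexamples

### 6.1 Necessity and sharpness of the remainder

**Setup.** Take $C=N=2$, $T=1$, exact gradients, and $f_1=f_2=f_3\equiv1$. Use the fixed nested masks $m_1=(1,1)$ and $m_2=(1,0)$, so that $c_1=1$ and $c_2=2$. Let $\psi(u)=u^2/2$ for $|u|\le3$, and $\psi(u)=3|u|-9/2$ otherwise. Its derivative is 1-Lipschitz and bounded by 3, so the assumptions will hold globally.

**Coverage bias.** Let
$$F_1(x,y)=\psi(x)+\psi(y-1),\qquad F_2(x,y)=\psi(x)+\psi(y+1),\qquad W_1=(0,1).$$
We may take $L=\zeta=1$ and $G^2=18$. Both masked local gradients vanish, so $W_k=W_1$ for all $k$. Yet $\nabla F(W_k)=(0,1)$. Here $\beta_k=1$, $\delta_k=0$, $A_k=27$, $B_k=3/2$ and $F(W_1)=1$.

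**Pruning error with IID data.** Let
$$F_1(x,y)=F_2(x,y)=\psi(x-y)+\psi(x-3),\qquad W_1=(2,2).$$
We may take $L=3$, $\zeta=0$ and $G^2=45$. Client 1 computes $\nabla F(2,2)=(-1,0)$. Client 2 computes $\nabla F(2,0)=(1,-2)$ and discards the second entry. The updates cancel, so again $W_k=W_1$. Here $\beta_k=0$, $\delta_k=1$, $A_k=135/2$, $B_k=0$ and $F(W_1)=1/2$.

**Result analysis.** In both examples the left side of (S) equals 1. With $J=1/100$ and $K=10^4$, the right side of either published version is below $1/4$.

More generally, let $K\to\infty$ and then $\gamma\to0$. The right side of (S) tends to 0, so no change of its constants can repair it. In the same limit, the right side of Theorem 3 tends to exactly 1. Thus neither $\beta_k$ nor $\delta_k$ can be dropped, and the limiting coefficient 1 of $\varepsilon_k^2$ is optimal.

The examples correspond to two gaps in the original argument.

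- Its master inequality contains $\nabla F_i(w)-\nabla F(W_k)$, but the drift estimate substituted there concerns $\nabla F_i(w)-\nabla F_i(W_k)$. This loses $\beta_k$.
- That estimate bounds $\|m\odot(\nabla F_i(w)-\nabla F_i(W_k))\|$ by $L\|m\odot(w-W_k)\|$, in group-averaged form. Smoothness does not give this when the two points differ outside the mask. This loses $\delta_k$.

### 6.2 The extra factor $L$

The main-text choice $\lambda=L$ can fail even when every $\varepsilon_k=0$. Take $N=1$, $T=2$, full masks, $f_1=f_2=f_3\equiv1$, and $F_i(w)=L(1+\sin w)$. Set $\theta=1/100$ and $\gamma=\theta/L$. Let the noises be independent and uniform on $\{\pm\pi L/\theta\}$. We may take $G=L(1+\pi/\theta)$, $\sigma=\pi L/\theta$ and $\zeta=0$.

Each noise term shifts a client by $\pm\pi$, which reverses the sign of the cosine. Hence $W_{k+1}=\Phi(W_k)+Z_k$, where
$$\Phi(w)=w-\theta\cos w+\theta\cos(w-\theta\cos w),\qquad \mathbb EZ_k^2=2\pi^2/C.$$
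Start at the solution $u\in(0,1)$ of $2u=\theta\cos u$, which satisfies $\Phi(u)=u$. By continuity and induction, $W_k\to u$ in probability as $C\to\infty$, for each fixed $k$.

Divide (S) by $L^2$. Its left side tends to $\cos^2u>0$ by bounded convergence. With $\lambda=L$, its right side is $O(1/K+L+1/C)$, with an absolute implied constant. Choosing $L$ small, $K$ large and then $C$ large violates (S).

## 7. Conclusion

The published bound is false in general, but it holds with $\lambda=\kappa=1$ once a sharp remainder is added. One contraction inequality and one descent calculation prove this for arbitrary covering masks. The correction also supports the case for restoration: fixed sub-models can leave an error that smaller steps do not remove, while complete restoration makes $\bar R=O(1/K)$.

## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
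- Y. Deng, F. Qiao and M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132, 2025.
- M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022. arXiv:2111.03741.
- C. Ma, S. Oh, J. Park and S.-L. Kim. Breaking the capacity bottleneck in model-heterogeneous federated learning via gradual model restoration. ICML, 2026. arXiv:2512.05372.
- A. Mohtashami, M. Jaggi and S. U. Stich. Masked training of neural networks with partial gradients. AISTATS, 2022. arXiv:2106.08895.
- E. Shulgin and P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484, 2023.
- S. U. Stich. Local SGD converges fast and communicates little. ICLR, 2019.
- J. Wang, Q. Liu, H. Liang, G. Joshi and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.
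- F. Wu, X. Wang, Y. Wang, T. Liu, L. Su and J. Gao. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. arXiv:2407.19389, 2024.
- H. Yu, S. Yang and S. Zhu. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. AAAI, 2019.
- H. Zhou, T. Lan, G. Venkataramani and W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. NeurIPS, 2023. arXiv:2310.08670.

## Appendix A. Proof of Theorems 2 and 3

Fix a round and drop the index $k$. In both appendices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ mean $\|\cdot\|_{\mathbb E}$ and $\langle\cdot,\cdot\rangle_{\mathbb E}$. Assumption 2 makes all iterates square-integrable, so by smoothness all the expectations below are finite.

### Step 1: The descent inequality

Since $M(w_{i,0})_i=W$, the next model is $W-\eta v$, where $v=\frac1T\sum_tM(g_{i,t})_i$. The operator $M$ maps a constant family to its common value. Therefore $v=a+b+d+e$, where
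$$a=\nabla F(W),\qquad b=M(b_i(W))_i,$$
$$d=\frac1T\sum_tM\big(\nabla F_i(w_{i,t})-\nabla F_i(W)\big)_i,\qquad e=\frac1T\sum_tM(z_{i,t})_i.$$
Smoothness gives
$$\Delta:=\frac2\eta\,\mathbb E[F(W-\eta v)-F(W)]\le-2\langle a,v\rangle+J\|v\|^2.\tag{1}$$
The vectors $a$ and $b$ are determined before this round's samples are drawn, so $e$ is orthogonal to both. It need not be orthogonal to $d$, so we remove $d$ from the square:
$$\|v\|^2\le\|v-d\|^2+2\langle v,d\rangle=\|a+b\|^2+\|e\|^2+2\langle v,d\rangle.$$
Substituting in (1) yields
$$\Delta\le-(2-J)\|a\|^2-2(1-J)\langle a,b\rangle+2\langle Jv-a,d\rangle+J\|b\|^2+J\|e\|^2.\tag{2}$$

### Step 2: Bounding its terms

Assumptions 2 and 4 give $[(g_{i,t})_i]\le\sqrt A$ and $[(b_i(W))_i]\le\sqrt B$. Lemma 1 gives the first two bounds below, and conditioning on $W$ gives the third:
$$\|v\|\le\sqrt A,\qquad\|b\|^2\le B,\qquad|\langle a,b\rangle|\le\beta\|a\|.\tag{3}$$

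The difference $w_{i,t}-w_{i,0}$ is a sum of $t$ steps, each supported on $m_i$. Smoothness and the triangle inequality therefore give
$$\big[(\nabla F_i(w_{i,t})-\nabla F_i(w_{i,0}))_i\big]\le L\big[(w_{i,t}-w_{i,0})_i\big]\le L\gamma t\sqrt A.$$
Add and subtract $\nabla F_i(w_{i,0})$ in $d$, apply Lemma 1, and average over $0\le t<T$:
$$\|d\|\le\delta+\tfrac12J\sqrt A.\tag{4}$$

Finally, write $Mx=\sum_iP_ix_i$. Here $P_i$ is diagonal, is supported on $m_i$, and has entries in $[0,1/c_i]$. By Assumption 3, the vectors $P_iz_{i,t}$ are pairwise orthogonal: use independence for equal $t$, and condition on the history before the later step otherwise. Thus
$$\|e\|^2=\frac1{T^2}\sum_{i,t}\|P_iz_{i,t}\|^2\le\frac VT.\tag{5}$$

### Step 3: The one-round bound

Put $s=\|a\|$ and $q=J\sqrt A$. Inserting (3)–(5) into (2) gives
$$\Delta\le-(2-J)s^2+(q+2\varepsilon)(s+q)+JB+L\gamma V.$$
Completing the square and using $J\le1/2$,
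$$(q+2\varepsilon)s-(1-J)s^2\le\frac{(q+2\varepsilon)^2}{4(1-J)}\le\frac{q^2}2+2q\varepsilon+\frac{\varepsilon^2}{1-J}.$$
Hence $\Delta\le-s^2+\frac32q^2+JB+L\gamma V+R$, which is Theorem 2.

### Step 4: Summing over rounds

Sum Theorem 2 over $k=1,\dots,K$, use $F(W_{K+1})\ge0$, and divide by $K$. This proves Theorem 3. ∎

## Appendix B. Proof of Corollary 4

**Part 1.** We have $\bar R=0$ and $J^2\le H$, so Theorem 3 gives (S) with $\lambda=\kappa=1$.

For the one-round statement, (3) gives $\langle a,b\rangle=0$. In (1), use
$$-2\langle a,d\rangle\le\|a\|^2+\|d\|^2,\qquad \|v\|^2\le3\big(\|a+b\|^2+\|d\|^2+\|e\|^2\big).$$
Since $a+b=M(\nabla F_i(W))_i$, the bounds (4) and (5) give
$$\Delta\le-\|\nabla F(W)\|^2+3J\,\|M(\nabla F_i(W))_i\|^2+\tfrac14HA+3L\gamma V.$$
This is Theorem 5.5 of Ma et al., multiplied by $2/\eta$, with $1/4$ in place of $1/3$. This calculation needs neither Assumption 4 nor a step-size restriction.

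**Part 2.** For full masks or frozen coordinates, $w_{i,0}=W$, so $\delta=0$. For IID data, each $b_i$ vanishes. For full masks, $b=\frac1C\sum_ib_i(W)=0$.

Under a random permutation, condition on $W$ and on the list of masks. Each $C^{(n)}$ is then a uniform subset of fixed size. The conditional mean of $b^{(n)}$ is therefore $\frac1C\sum_ib_i^{(n)}(W)=0$, so $\beta=0$.

**Part 3.** For $k>K_0$, we have $R_k=0$ and $A_k=f_1^2(1)G^2$. Hence $K\bar R$ is bounded in $K$. The drift term of (S) exceeds that of Theorem 3 by $\frac32(H-J^2)\bar A$, and
$$K\cdot\tfrac32(H-J^2)\bar A\ge\tfrac92J^3(K-K_0)f_1^2(1)G^2\longrightarrow\infty.$$
For large $K$, this excess absorbs $\bar R$. ∎
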